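# LEARN, DISCARD, RECOVER: THE OPTIMAL TRADE-OFF BETWEEN RETAINED BITS AND SAMPLES IN AVERAGE-REWARD MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far a simulator can substitute for storage. A learner computes an $\epsilon$-optimal stationary deterministic policy of a weakly communicating Markov decision process, keeps a key of $b$ bits, and discards everything else. The same policy must later be recovered exactly from the key and fresh simulator samples. With $S$ states, $A$ actions and optimal bias span at most $H$, the minimax sample complexity of this task is

$$\widetilde\Theta\left(\Big(SA+\frac{S^2}{b}\Big)\frac{H}{\epsilon^2}\right)$$

for every key length from polylogarithmic to a constant fraction of $S$. There is no burn-in term. In particular, a key of $\widetilde O(1+S/A)$ bits suffices to learn and recover a policy at the ordinary minimax rate. The same formula gives the sample complexity of list-replicable learning with list size $2^b$.

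The upper bound has three ingredients: (i) lazy simulation of independent cutting-plane runs; (ii) a reduction to $\widetilde O(S)$ state–action pairs by doubling penalties; and (iii) a determinant formula for the output law of a perturbed planner.

## 1 INTRODUCTION

With a generative model, learning an $\epsilon$-optimal policy of a weakly communicating average-reward Markov decision process (MDP) takes $\widetilde\Theta(SAH/\epsilon^2)$ samples (Wang et al., 2022; Zurek & Chen, 2024). The first optimal algorithms stored an empirical transition kernel. Anonymous (2026) attained this rate as $\epsilon\to0$ in $\widetilde O(SA)$ space, and Chen et al. (2026) attained it in that space for every $\epsilon$.

The method of Anonymous (2026) points to a broader principle. It keeps one calibration scalar per transition row and regenerates the same rounded row from new samples whenever the row is needed. The simulator thus acts as storage, and the scalar acts as a key. One can try to treat the final product of learning in the same way, although the policy has $S\log_2A$ bits and can change completely under small sampling errors. *If only $b$ bits survive learning, how many samples does it take to get the same policy back?*

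Table 1: Cost of reproducing an $\epsilon$-optimal policy exactly, with constant success probability.

| Method | Criterion | Kept between runs | Samples |
|---|---|---|---|
| Karbasi et al. (2023) | Discounted | Random string | $\widetilde O(S^2A^2(1-\gamma)^{-5}\epsilon^{-2})$ |
| Hopkins et al. (2025) | Finite horizon | Random string | $\widetilde O(S^2A\,\mathrm{poly}(\text{horizon})\,\epsilon^{-2})$ |
| This work | Discounted | $b$ bits | $\widetilde O((SA+S^2/b)(1-\gamma)^{-3}\epsilon^{-2})$ |
| This work | Average | $b$ bits | $\widetilde O((SA+S^2/b)H\epsilon^{-2})$ |
| Lower bound (this work) | Average | $b\le cS$ bits | $\Omega((SA+S^2/b)H\epsilon^{-2})$ |

**Our contribution.** Theorems 4.1 and 5.1 answer the question up to logarithmic factors in all five parameters. The upper bound covers both learning and recovery. The lower bound holds even when the key is written with full knowledge of the MDP. We also show that adaptive sampling is necessary: with a fixed allocation of queries, the complexity is $\widetilde\Theta(S^2AH/(b\epsilon^2))$.

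**Many independent runs at low cost.** Bellman supersolutions form a convex set, so averaging $K$ independent ones gives a supersolution with small variance. We generate $K$ independent runs of a cutting-plane method using only $\widetilde O(SA+SK)$ sample batches. A key of $\widetilde O(1+S/K)$ bits then makes the result exactly reproducible.

**Doubling penalties.** A supersolution does not identify a good policy. However, polylogarithmically many of them identify $\widetilde O(S)$ pairs that contain one. We penalize the unselected pairs and repeatedly double the penalty, adding pairs to preserve the optimal value.

**A determinant formula.** On the selected pairs we solve a randomly perturbed Bellman equation. The density of its solution is a determinant whose rows use independent data. Multilinearity shows that two independent datasets assign comparable probabilities to the returned policy, with no extra factor of the horizon.

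### 1.1 Related work

**Replicable reinforcement learning.** Replicability requires two runs with shared coins to agree (Impagliazzo et al., 2022). Eaton et al. (2023), Karbasi et al. (2023) and Hopkins et al. (2025) study it in MDPs. The last work shows that order $S^2A$ is necessary under parallel sampling. It leaves open whether adaptive queries help, and its horizon dependence is not tight. List replicability (Dixon et al., 2023; Chase et al., 2023) confines the output to a short list. Zhang et al. (2025) obtain polynomial list size with polynomially many samples in tabular MDPs.

**Tools.** We use correlated sampling, which is standard in replicable learning (Bun et al., 2023), in the form of the Poisson matching lemma (Li & Anantharam, 2021). The reweighting step follows Clarkson (1995) and Assadi (2024). Spending samples only on close decisions follows the adaptive coin tests of Hopkins et al. (2024). We also use monotone variance bonuses (Zhang et al., 2021), the leave-one-out construction of Agarwal et al. (2020), and the change of variables behind objective perturbation (Chaudhuri et al., 2011). The integration by parts in the lower bound is a fingerprinting argument (Dwork et al., 2015).

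## 2 PRELIMINARIES

**MDPs and the generative model.** Let $\mathcal M$ be the class of weakly communicating MDPs with $S$ states, $A$ actions and an optimal bias function $h^\star$ of span at most $H$, where $H\ge1$ is given. We write $j=(s,a)$ for a pair and $s_j$ for its state. A query at $j$ returns a fresh reward $Z\in[0,1]$ with mean $r_j$ and a next state $Y\sim P_j$. The optimal gain satisfies $\rho^\star+h^\star(s)=\max_a\{r_{s,a}+P_{s,a}h^\star\}$. Policies are stationary and deterministic. A policy is $\epsilon$-optimal if its gain is at least $\rho^\star-\epsilon$ from every state.

**Recovery objective.** A *$b$-bit scheme* consists of two randomized algorithms with simulator access, which we call the parties.

- LEARN returns a policy $\widehat\pi$ and a key in $\{0,1\}^b$.
- RECOVER receives only the key and uses independent samples and coins.

For every MDP in $\mathcal M$, with probability at least $1-\delta$, the policy $\widehat\pi$ must be $\epsilon$-optimal and RECOVER must return $\widehat\pi$. Sample bounds are deterministic caps. A party is *nonadaptive* if its number of queries at each pair is fixed in advance, independently of the key.

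**Notation.** For $\gamma=1-\alpha$, let $V^\pi$ and $V^\star$ denote discounted values. Normalize $h^\star\in[0,H]^S$. Then $\rho^\star/\alpha+h^\star$ and $\rho^\star/\alpha+h^\star-H$ are a supersolution and a subsolution of the discounted Bellman equation. Also, the gain from any state is an average of the entries of $\alpha V^\pi$. Hence

$$\|V^\star-\rho^\star/\alpha\|_\infty\le H,\qquad \rho^\pi(s)\ge\alpha\min_{s'}V^\pi(s'). \tag{1}$$

The symbols $c,C$ and $O(\cdot)$ involve absolute constants, and $\widetilde O(\cdot)$ hides powers of $\log(2SAH/(\epsilon\delta))$.

## 3 THE ALGORITHM

For a sufficiently large constant $C_0$, set

$$\Lambda=C_0\log\frac{2SAH}{\epsilon\delta},\quad \zeta=\frac{\epsilon}{\Lambda^3},\quad \alpha=\frac\zeta H,\quad \eta=\frac{\alpha}{\Lambda^3},\quad n=\Big\lceil\frac{C\Lambda^7}{\zeta\eta}\Big\rceil=\widetilde O\Big(\frac H{\epsilon^2}\Big).$$

A *batch* consists of $n$ samples at one pair. *With high probability* (w.h.p.) means with failure probability at most $\mathrm{poly}(S,A,1/\alpha,1/\zeta)e^{-c\Lambda}$. Polynomially many such failures have total probability at most $\delta/4$.

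Fix an integer $1\le K\le S$. For now the parties share random coins; Section 4.2 removes them. Both run Algorithm 1, with LEARN writing the key and RECOVER reading it. Each subroutine uses fresh randomness and aborts if it would exceed its budget.

### 3.1 Mean–variance backups and coding

Let $\mathcal B=[-2/\alpha,2/\alpha]^S$. For $v\in\mathcal B$ and a sample at $j$, put $U=Z+\gamma v(Y)$ and

$$\mu_j(v)=\mathbb EU,\qquad B_j(v)=\zeta+\eta\operatorname{Var}U,\qquad T_j^\xi(v)=\mu_j(v)+\xi B_j(v).$$

For a batch $x$ at $j$, define $\mu_x,B_x,T_x^\xi$ using its empirical distribution. Call $x$ *accurate at $v$* if

$$|\mu_x(v)-\mu_j(v)|+|B_x(v)-B_j(v)|\le B_j(v)/\Lambda^3. \tag{2}$$

For penalties $p_j\ge0$, let $V_p$ be the optimal discounted value with rewards $r-p$. Call $p$ *admissible* if every state has an unpenalized action and $\mathrm{sp}(V_p)\le\zeta/\eta$. For $\lambda\ge0$, define

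$$\mathcal F_\lambda(p)=\{v\in\mathcal B:\ T_j^\lambda(v)-p_j\le v(s_j)\text{ for all }j\}.$$

This set is convex, and its members dominate $V_p$.

**Lemma 3.1.** *(a) For $|\xi|\le2\Lambda$, the gradient of $T_x^\xi$ on $\mathcal B$ has total mass $\gamma$. It lies between $\gamma\widehat P_x/2$ and $3\gamma\widehat P_x/2$, where $\widehat P_x$ is the empirical transition row. Thus $T_x^\xi$, and likewise $T_j^\xi$, is monotone and $\gamma$-Lipschitz in $\|\cdot\|_\infty$.*

*(b) Fix $v\in\mathcal B$ and $\tau\in(0,1]$. With $\lceil n/\tau^2\rceil$ samples, the left side of (2) is at most $\tau B_j(v)/(2\Lambda^3)$ with probability at least $1-4e^{-\Lambda}$.*

*(c) Let $p$ be admissible and $1\le\lambda\le2\Lambda$. There are $w^+,w^-\in\mathcal B$ within $18\lambda H$ of $V_p$ such that $w^+\in\mathcal F_\lambda(p)$ and $T_j^{-\lambda}(w^-)-p_j\ge w^-(s_j)$ for every pair $j$ greedy for $V_p$.*

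**Lemma 3.2 (Poisson matching).** *Suppose LEARN and RECOVER hold distributions $Q$ and $Q'$ on a countable set. Using $b'$ key bits, LEARN can draw $y\sim Q$ so that, given $y$, RECOVER fails to find it with probability at most $2^{-b'}Q(y)/Q'(y)$.*

### 3.2 Three reproducible subroutines

A subroutine has *standard cost* if it uses $\widetilde O(1+S/K)$ key bits and $\widetilde O(SA+SK)$ batches per party. Define

$$\phi_j(v)=\operatorname{clip}_{[0,1]}\Big(1+\frac{\mu_j(v)-v(s_j)}{B_j(v)}\Big).$$

**Lemma 3.3.** *For admissible $p$, there is a subroutine $\mathrm{Super}(p)$ of standard cost that w.h.p. gives both parties the same $v\in\mathcal F_2(p)$ with $v\le V_p+O(\Lambda H)$.*

**Lemma 3.4.** *Let $y_j$ be the sum of $\phi_j(v)$ over at most $\Lambda$ vectors $v\in\mathcal B$ known to both parties, and let $J=\lceil CS\Lambda\rceil$. There is a subroutine $\mathrm{Select}(y)$ of standard cost that w.h.p. gives both parties the same set of $O(J)$ pairs. This set contains $J$ independent draws from the distribution proportional to $e^{y_j}$.*

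**Lemma 3.5.** *Let $\mathcal R$ be a set of pairs. Suppose $p$ is admissible, vanishes on $\mathcal R$, and is at least $2/\alpha$ elsewhere. There is a subroutine $\mathrm{Policy}(\mathcal R)$ that w.h.p. gives both parties the same $\pi$ with $V^\pi\ge V_p-72H$. It uses $\widetilde O(1+S/K)$ key bits and a fixed number $\widetilde O(K)$ of batches at each pair of $\mathcal R$.*

Appendix A proves Lemmas 3.1 and 3.2. Appendices B–D construct the three subroutines.

**Algorithm 1** LEARN / RECOVER

1. Let $\mathcal R$ contain the first action of each state, and set $\sigma\leftarrow\zeta$.
2. While $\sigma<2/\alpha$:
   - Set $\sigma\leftarrow2\sigma$ and $y\leftarrow0$.
   - Repeat $I=\lceil4\log(2SA)\rceil$ times:
     - $\mathcal R\leftarrow\mathcal R\cup\mathrm{Select}(y)$.
     - $v\leftarrow\mathrm{Super}(p)$, where $p_j=\sigma\mathbf 1\{j\notin\mathcal R\}$.
     - $y_j\leftarrow y_j+\phi_j(v)$ for all $j$.
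3. Return $\mathrm{Policy}(\mathcal R)$.

The scores $y_j$ depend on the unknown MDP. The parties represent them by the list of vectors $v$.

## 4 SAMPLE COMPLEXITY ANALYSIS

**Theorem 4.1 (Recovery from a short key).** *There is an absolute constant $c_1$ such that, for all $\epsilon,\delta\in(0,1)$ and $b\ge\Lambda^{c_1}$, some $b$-bit scheme uses*

$$\widetilde O\left(\Big(SA+\frac{S^2}b\Big)\frac H{\epsilon^2}\right)$$

*samples per party. Some nonadaptive $b$-bit scheme uses $\widetilde O((SA+S^2A/b)H/\epsilon^2)$ samples per party.*

### 4.1 The selected pairs contain a good policy

Write $V_{\sigma,\mathcal R}$ for the optimal value with penalty $\sigma$ outside $\mathcal R$. Initially $V_{\zeta,\mathcal R}\ge V^\star-H$. We prove by induction that each pass of the outer loop lowers this value by at most $O(\Lambda H)$, w.h.p. There are at most $\Lambda$ passes.

Consider a pass that starts from $(\sigma,\mathcal R_0)$ and therefore uses penalty $2\sigma$. The value increases with $\mathcal R$ and is convex in the penalty. Throughout the pass,

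$$V^\star\ge V_{2\sigma,\mathcal R}\ge2V_{\sigma,\mathcal R_0}-V^\star\ge V^\star-O(\Lambda^2H).$$

Since $\zeta/\eta=\Lambda^3H$, equation (1) shows that all penalties used are admissible.

**The total weight grows slowly.** Fix an inner iteration and weight the pairs proportionally to $e^{y_j}$. Take a $\zeta/4$-net of $\mathcal B$ of size $e^{O(S\Lambda)}$. For a net point $w$, let $X(w)=\{j:T_j^{3/2}(w)>w(s_j)\}$. The $J$ draws miss a given set of weight above $1/10$ with probability at most $0.9^J$. So w.h.p. they meet every $X(w)$ of weight above $1/10$.

Let $w$ be a net point nearest to the returned $v$. The drawn pairs are unpenalized, so they satisfy $T_j^2(v)\le v(s_j)$. By $B_j\ge\zeta$ and Lemma 3.1(a), they lie outside $X(w)$. Similarly, $\phi_j(v)>0$ means $T_j^1(v)>v(s_j)$, which implies $j\in X(w)$.

The pairs whose scores increase therefore have weight at most $1/10$. The sum $\sum_je^{y_j}$ grows by a factor of at most $1+(e-1)/10<e^{0.2}$. At the end of the pass,

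$$\max_jy_j\le\log(SA)+0.2I<I/2. \tag{3}$$

**Every state regains its value.** Fix $s$. Let $d$ be the unnormalized discounted occupancy measure, started from $s$, of a policy optimal for $(\sigma,\mathcal R_0)$. Then

$$V_{\sigma,\mathcal R_0}(s)=\sum_jd_jr_j-\sigma d(\mathcal R_0^c).$$

For a returned $v$, let $X=\{j:\mu_j(v)>v(s_j)\}$. Since $v\in\mathcal F_2(p)$, we have $X\subseteq\mathcal R_0^c$, and each violation is at most $2\sigma$. Telescoping gives

$$v(s)=\sum_jd_j\big(r_j-\mu_j(v)+v(s_j)\big)\ge\sum_jd_jr_j-2\sigma d(X).$$

If $v(s)<V_{\sigma,\mathcal R_0}(s)$, then $d(X)>d(\mathcal R_0^c)/2$. Moreover, $\phi_j(v)=1$ on $X$. If this happened in all $I$ iterations, the $d$-average of $y$ over $\mathcal R_0^c$ would exceed $I/2$, contradicting (3).

Thus some iteration has $v(s)\ge V_{\sigma,\mathcal R_0}(s)$. Lemma 3.3 gives $V_{2\sigma,\mathcal R}(s)\ge V_{\sigma,\mathcal R_0}(s)-O(\Lambda H)$ at that iteration, and enlarging $\mathcal R$ preserves the inequality. This completes the induction.

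Lemma 3.5 now yields a common policy with

$$\alpha V^\pi\ge\alpha V^\star-O(\Lambda^2\zeta)\ge\alpha V^\star-\epsilon/4. \tag{4}$$

There are $O(\Lambda^2)$ subroutine calls, and $|\mathcal R|=\widetilde O(S)$. The whole algorithm therefore has standard cost. For $b\ge\Lambda^{c_1}$, we can choose $K=\widetilde O(1+S/b)$ with $K\le S$ so that the key has at most $b/2$ bits. For the nonadaptive scheme, call Policy directly on all pairs with $p=0$.

### 4.2 Removing the shared coins

We use the argument of Newman (1991). Let both parties replace each reward $Z$ by a Bernoulli draw with mean $Z$. This changes no values, and the simulator is now described by $2S^2A$ probabilities. Let $N$ be the sample cap. Partition the parameter space into cubes of side $\iota=\alpha\epsilon\delta/(100SN)$, and choose one member of $\mathcal M$ from each cube that meets $\mathcal M$.

For each representative, agreement and (4) hold with probability at least $1-\delta/4$. Hoeffding's inequality and a union bound give a fixed list of $O(S^2A\delta^{-2}\log(1/\iota))$ coin sequences whose average failure probability is at most $\delta/2$ for every representative. LEARN chooses uniformly from this list and appends the index to the key, using $O(\Lambda)$ bits.

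Within a cube, the law of the joint execution changes by at most $2NS\iota\le\delta/2$ in total variation. Every $\alpha V^\pi$ changes by at most $2S\iota/\alpha\le\epsilon/50$. So for every MDP in $\mathcal M$, with probability at least $1-\delta$, the parties agree and $\alpha V^\pi\ge\alpha V^\star-\epsilon/2$. By (1), $\pi$ is $\epsilon$-optimal. This proves Theorem 4.1. ∎

**Remark 4.2 (Discounted MDPs).** Given $\gamma$ and an accuracy $\epsilon'<1/(1-\gamma)$, set $\alpha=1-\gamma$, $\epsilon=\alpha\epsilon'$ and $\Lambda=C_0\log(2SA/(\alpha\epsilon\delta))$. Take $\zeta=\epsilon/\Lambda^3$, $H=\zeta/\alpha$ and $\eta=\zeta\alpha$. The span condition is now automatic because $\zeta/\eta=1/\alpha$. The other properties of $\eta$ that we use, $\eta\le\min\{\zeta,\alpha/\Lambda^3\}$ and $\zeta/\eta\le1/\alpha$, still hold. The same proof gives the discounted bound in Table 1.

## 5 A MATCHING LOWER BOUND

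**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $A\ge2$, $H\ge1$, $\epsilon\le c$, $\delta\le1/2$ and $1\le b\le cS$. In every $b$-bit scheme, even if LEARN knows the MDP, the sample cap $N$ of RECOVER satisfies*

$$N\ge c\Big(SA+\frac{S^2}b\Big)\frac H{\epsilon^2}.$$

*If RECOVER is nonadaptive, then $N\ge cS^2AH/(b\epsilon^2)$.*

*Proof.* Use $d=S-2$ decision states and two further states $+$ and $-$. The reward is one at $+$ and zero elsewhere. Every state has a self-loop of probability $1-1/H$. On leaving decision state $i$ under action $a$, the chain enters $\pm$ with probability $(1\pm\theta_{i,a})/2$. On leaving $\pm$, it enters a uniform decision state. We take $|\theta_{i,a}|\le\kappa:=400\epsilon\le1/4$.

Every policy induces an irreducible chain with gain $\frac14(1+\frac1d\sum_i\theta_{i,\pi(i)})$. An optimal bias is $h^\star(-)=0$, $h^\star(+)=H$ and $h^\star(i)=H[(1+\max_a\theta_{i,a})/2-\rho^\star]\in[0,H]$. So these MDPs belong to $\mathcal M$.

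**The term $S^2/b$.** Designate one action at each state $i$ and give it parameter $\kappa t_i$, where $t\in[-1,1]^d$. The other parameters are zero. Put $y_i(\pi)=1$ if $\pi$ takes the designated action, and $y_i(\pi)=-1$ otherwise. Then $\pi$ is $\epsilon$-optimal exactly when

$$\ell_\pi(t):=\frac1d\sum_i\big(|t_i|-y_i(\pi)t_i\big)\le\frac1{50}.$$

Run RECOVER with a uniform key, and let $f_\pi(t)$ be the probability that it returns $\pi$. Each $f_\pi$ is a polynomial that is either positive on the cube or identically zero; discard the latter. The recovery guarantee implies that

$$\text{for every }t,\text{ some }\epsilon\text{-optimal }\pi\text{ has }f_\pi(t)\ge2^{-b-1}. \tag{5}$$

We first bound the gradient of $\log f_\pi$. For a sign vector $z$, let $M$ be the derivative in direction $z$ of the transcript's log-likelihood. It is a sum of at most $N$ martingale differences. Each is bounded by $2\kappa$ and is nonzero with conditional probability at most $1/H$. Hence $\mathbb Ee^{uM}\le e^{4u^2\kappa^2N/H}$ for $0<u\le1/(2\kappa)$. By Jensen's inequality,

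$$z\cdot\nabla\log f_\pi=\mathbb E[M\mid\text{output }\pi]\le u^{-1}\log(1/f_\pi)+4u\kappa^2N/H.$$

Optimizing over $u$ and $z$ gives

$$\|\nabla\log f_\pi\|_1\le4\kappa\sqrt{(N/H)\log(1/f_\pi)}+4\kappa\log(1/f_\pi). \tag{6}$$

Let $\omega_t$ be the distribution on policies proportional to $g_\pi=f_\pi^2\exp(-400b(\ell_\pi-1/50)_+)$. By (5), its normalizer is at least $4^{-b-1}$. Consequently $\mathbb E_{\omega_t}[1/f_\pi]\le4^{b+1}$, and so $\mathbb E_{\omega_t}\log(1/f_\pi)\le3b$. Policies with $\ell_\pi\ge1/25$ have mass at most $4^{b+1}e^{-8b}\le1/100$. Since $\ell_\pi\le2$, we get $\mathbb E_{\omega_t}\ell_\pi\le1/10$.

The functions $m_i(t)=\mathbb E_{\omega_t}y_i$ are Lipschitz, and $|\partial_im_i|\le2\mathbb E_{\omega_t}|\partial_i\log g_\pi|$ almost everywhere. For uniform $t$, integration by parts and (6) give

$$\begin{aligned}0.4d&\le\sum_i\mathbb E[t_im_i]=\sum_i\mathbb E\Big[\frac{1-t_i^2}2\,\partial_im_i\Big]\le\mathbb E\,\mathbb E_{\omega_t}\|\nabla\log g_\pi\|_1\\&\le8\kappa\sqrt{3bN/H}+24\kappa b+800b.\end{aligned}$$

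For $b\le cS$, this forces $N=\Omega(S^2H/(b\epsilon^2))$. If RECOVER is nonadaptive, designate the least-queried action at each state. At most $N/A$ queries then contribute to $M$, which gives the extra factor $A$.

**The term $SA$.** Draw independent uniform actions $a_i$ and set $\theta_{i,a}=\kappa\mathbf1\{a=a_i\}$. An $\epsilon$-optimal policy identifies at least $0.99d$ of them. Put $n_0=\lfloor H/(100\kappa^2)\rfloor$, and suppose $N\le n_0dA/100$.

Alter the simulator of RECOVER so that its first $n_0$ answers at each pair use $\theta=0$. The relative entropy of the original experiment with respect to the altered one is at most $dn_0\kappa^2/H\le d/100$. Call a pair *probed* once it has been queried more than $n_0$ times. At most $d/10$ states have more than $A/10$ probed actions.

Fix the key in the altered experiment. At each state, list the actions in the order probed, then the output action if it is unlisted, then the rest. With all other randomness fixed, the ranks of the $a_i$ in these lists suffice to replay the run, and so they determine the $a_i$. The map from actions to ranks is therefore a bijection, and the ranks are independent and uniform.

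An $\epsilon$-optimal output requires at least $0.89d$ ranks to be at most $A/10+1\le0.6A$. By Hoeffding's inequality and a union bound over keys, this has probability at most $2^be^{-d/6}$. In the original experiment, the output is $\epsilon$-optimal with probability at least $1/2$. Data processing gives $d/100\ge\frac12(d/6-b)-\log2$, which is false for $1\le b\le cS$. Hence $N=\Omega(SAH/\epsilon^2)$. ∎

**Corollary 5.2 (List replicability).** *Require a learner to return, with probability at least $1-\delta$, an $\epsilon$-optimal policy from a list of at most $2^b$ policies determined by the MDP. When the hypotheses of both theorems hold, the minimax sample complexity is $\widetilde\Theta((SA+S^2/b)H/\epsilon^2)$.*

*Proof.* Use Theorem 4.1 with failure probability $\delta/2$. For each key, list the policy, if any, that RECOVER returns with probability above $1/2$. Whenever LEARN's output is unlisted or not $\epsilon$-optimal, the scheme fails with conditional probability at least $1/2$. This proves the upper bound. The lower-bound proof uses only (5) and an $\epsilon$-optimal output with probability at least $1/2$. A list-replicable learner has both properties. ∎

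## 6 DISCUSSION

Up to logarithmic factors, retained bits and fresh samples trade inversely until the key has about $S/A$ bits. From there up to a constant fraction of $S$ bits, exact recovery costs as much as learning from scratch.

These results are information-theoretic. The scheme assumes a known bound $H$, its coding steps search exponentially large sets, and its list of coin sequences is chosen nonconstructively. We bound the memory kept between runs and do not bound the working space within a run. Achieving the trade-off in polynomial time and $\widetilde O(SA)$ working space is not addressed here.

## A PROOFS OF LEMMAS 3.1 AND 3.2

**Lemma 3.1(a).** The range of $U$ has length at most $4/\alpha$. With $\mathbf 1_y$ denoting a coordinate vector,

$$\nabla T_x^\xi=\frac\gamma n\sum_{i=1}^n\big[1+2\xi\eta(U_i-\mu_x)\big]\mathbf 1_{Y_i}.$$

The brackets average to one and lie in $[1/2,3/2]$. The population calculation is identical.

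**Lemma 3.1(b).** Let $\nu=\operatorname{Var}U$. Except with probability $2e^{-\Lambda}$, Bernstein's inequality gives

$$|\mu_x-\mu_j|=O\big(\tau\sqrt{\nu\Lambda/n}+\tau^2\Lambda/(\alpha n)\big).$$

The variable $\eta(U-\mu_j)^2$ has variance at most $\nu$ and range at most $4/\alpha$, so its sample mean obeys the same deviation bound. The centering correction $\eta(\mu_x-\mu_j)^2$ is at most $|\mu_x-\mu_j|$. Now substitute $n$ and use $\sqrt{\nu\zeta\eta}\le B_j$ and $\zeta\eta/\alpha\le B_j$.

**Lemma 3.1(c).** Write $V=V_p\in[0,1/\alpha]^S$ and $u=V-\min V$. Put $M=\zeta/\eta\le1/\alpha$ and $\kappa=4\lambda\eta$, so that $\kappa M=4\lambda\zeta\le1/5$. Let $\Delta_j=V(s_j)+p_j-\mu_j(V)\ge0$. Since $P_ju-u(s_j)\ge-\Delta_j-1$,

$$\gamma P_ju^2-u(s_j)^2\ge\operatorname{Var}_{P_j}(V)-2M\Delta_j-3M.$$

Set $w^\pm=V\mp\kappa u^2\pm14\lambda H$. These vectors are within $18\lambda H$ of $V$ and lie in $\mathcal B$. Each is a $\sqrt2$-Lipschitz function of $V$, so

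$$\lambda B_j(w^\pm)\le\lambda\zeta+\lambda\eta\big(\tfrac12+4\operatorname{Var}_{P_j}(V)\big)\le2\lambda\zeta+\kappa\operatorname{Var}_{P_j}(V).$$

Using $\alpha H=\zeta$, we obtain

$$\mu_j(w^+)-p_j-w^+(s_j)\le-(1-2\kappa M)\Delta_j-\kappa\operatorname{Var}_{P_j}(V)-2\lambda\zeta\le-\lambda B_j(w^+).$$

When $\Delta_j=0$, the same calculation gives $\mu_j(w^-)-p_j-w^-(s_j)\ge\lambda B_j(w^-)$. ∎

**Lemma 3.2.** The shared coins give each point $z$ an independent $E_z\sim\mathrm{Exp}(1)$ and an independent uniform $b'$-bit label. LEARN chooses the minimizer $y$ of $E_z/Q(z)$ and stores its label. RECOVER minimizes $E_z/Q'(z)$ among points with that label.

We have $y\sim Q$, and the minimum $T$ is an independent $\mathrm{Exp}(1)$ variable. Given $y$ and $T$, each other $E_z$ equals $TQ(z)$ plus a fresh exponential. So $z$ defeats $y$ with probability at most $2^{-b'}Q'(z)TQ(y)/Q'(y)$. Sum over $z$ and average over $T$. ∎

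## B REPRODUCING A SUPERSOLUTION: PROOF OF LEMMA 3.3

Write $\mathcal F_\lambda=\mathcal F_\lambda(p)$. If $x$ is accurate at $v$ and $|\xi|\le2\Lambda$, then

$$|T_x^\xi(v)-T_j^\xi(v)|\le B_j(v)/(2\Lambda). \tag{7}$$

**A random separation oracle.** Fix a level $1\le\lambda\le\Lambda$. Each pair $j$ holds a *card* $(x,G)$, consisting of a fresh batch and an independent $G\sim\mathrm{Exp}(1)$. The card *rejects* $v$ if

$$T_x^{\lambda+G/\Lambda}(v)-p_j>v(s_j).$$

On a query $v\in\mathcal B$, the oracle scans the pairs in a fixed order. It returns the first rejecting card and replaces that card with a fresh one. If no card rejects, it accepts $v$.

**Lemma B.1.** *Consider a procedure making at most $q=O(S\Lambda^2)$ oracle queries. The following hold w.h.p.*

1. *Every accepted point belongs to $\mathcal F_{\lambda-1}$.*
2. *For a fixed $w\in\mathcal F_{\lambda+3}$, no card rejects any point of $\mathcal B$ within $\zeta/2$ of $w$.*
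3. *One can simulate $K$ independent runs using $\widetilde O(SA+Kq)$ batches.*

*Proof.* For a given card, consider the modified run in which that card never rejects. This run is independent of the card and agrees with the real run until the card is returned. By Lemma 3.1(b) and a union bound, w.h.p. every card is accurate whenever it is scanned. Also w.h.p. all cards are accurate at $w$ and have $G\le\Lambda$. Part 1 follows from (7). By (7), each card's constraint holds at $w$ with slack at least $\zeta$, so Lemma 3.1(a) gives part 2.

For part 3, draw one *scout* batch per pair, shared by all $K$ runs. Sample a card's batch only when a scan reaches the card and the scout, with noise $G+1$, would reject the query. Otherwise treat the card as not rejecting.

The scouts are independent of the ideal runs, so w.h.p. they are accurate at all queries of those runs. By (7), no rejection is missed, and the simulation agrees with the ideal runs. Again by (7), a batch is sampled only if its card *nearly rejects*, meaning that it would reject with noise $G+2$.

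It remains to count these cards. In the modified run for a given card, let $t$ be the smallest noise threshold for rejection over the scans that reach it. Then $t$ is independent of $G$. The card is returned in the real run exactly when $G>t$, and it nearly rejects only if $G>t-2$. For an exponential variable, $\mathbb P(G>t-2)\le e^2\mathbb P(G>t)$.

At most $q$ cards are returned, so the expected number of nearly rejecting cards in one run is at most $e^2q$. That number never exceeds $SA+q$. Bernstein's inequality across the independent runs bounds the total by $O(Kq+(SA+q)\Lambda)$ w.h.p. ∎

We use Grünbaum's theorem (1960): a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. The points that a card does not reject form a convex set. When $G\le\Lambda$, monotonicity makes this set closed under coordinatewise minima. The same holds for $\mathcal F_{\lambda-1}$.

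**Search in a cube.** Suppose a known cube contains the $\zeta/2$-neighborhood of a fixed $w\in\mathcal F_{\lambda+3}$ and is contained in $\mathcal B$. Starting from this cube, query the centroid and delete the points rejected by the returned card. Each rejection shrinks the volume by a factor of at most $1-1/e$, while a set of volume $\zeta^S$ survives. So w.h.p. a point of the cube lying in $\mathcal F_{\lambda-1}$ is accepted within $O(S\Lambda)$ queries.

**Initial search.** Use level $\Lambda$ and put $D=20\Lambda H$. Lemma 3.1(c) gives $w^+\in\mathcal F_{\Lambda+3}$ within $D$ of $V_p$. Maintain two vectors:

- $\overline v$, the coordinatewise minimum of the accepted points and the constant vector $2/\alpha$;
- $\underline v$, the least point of $\mathcal B$ rejected by no returned card.

The first decreases over time and the second increases. The constant vector $2/\alpha$ lies in $\mathcal F_{\Lambda-1}$, so w.h.p. $\overline v\in\mathcal F_{\Lambda-1}$ and

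$$\underline v\le w^+\le V_p+D\le\overline v+D.$$

Work in phases. At the start of a phase, let $\nu$ be uniform on the states with $\overline v-\underline v>3D$, and reset the search body to $\mathcal B$. Query its centroid $z$. After a rejection, cut as above. After an acceptance, keep the halfspace $\{v:\nu\cdot v\le\nu\cdot z\}$. End the phase when the volume falls below $\zeta^S$, which takes $O(S\Lambda)$ queries.

Adding $H$ to every coordinate creates slack $\alpha H=\zeta$ in every card's constraint. Thus no returned card rejects any point of the cube of radius $\zeta/2$ about $\underline v+H$. This cube lies in $\mathcal B$ and has volume $\zeta^S$, so an objective cut removed one of its points. It follows that $\nu\cdot\overline v\le\nu\cdot\underline v+2H$.

The nonnegative vector $\overline v-\underline v+D$ therefore has $\nu$-mean at most $2D$. By Markov's inequality, the number of states with $\overline v-\underline v>3D$ at least halves. After $O(\log(2S))$ phases none remain, and the output satisfies

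$$\overline v\in\mathcal F_{\Lambda-1},\qquad V_p\le\overline v\le V_p+4D.$$

**Averaging and coding.** Stage $i\ge0$ uses level $\Lambda-4i$ and radius $\omega_i=2^{1-i}D$. Stage $0$ runs the initial search. Stage $i\ge1$ searches the cube of radius $\omega_i$ about the common point $z_{i-1}$ from the preceding stage.

Each party averages $K$ independent runs, obtaining $v_i$ and $v_i'$ respectively. Given the past, all these runs have the same law. Their outputs w.h.p. lie in $\mathcal F_{\Lambda-4i-1}$ and in one fixed cube of radius $\omega_i$. Convexity and Hoeffding's inequality give, w.h.p.,

$$v_i\in\mathcal F_{\Lambda-4i-1},\qquad\|v_i-v_i'\|_2^2\le CS\omega_i^2\Lambda/K.$$

Let $Q$ be the law of $v_i+\mathcal N(0,(\omega_i/\Lambda)^2I)$ rounded to the lattice $(\omega_i/4)\mathbb Z^S$. Define $Q'$ from $v_i'$ in the same way. The Gaussian $\chi^2$ formula and data processing give

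$$\mathbb E_{z\sim Q}\big[Q(z)/Q'(z)\big]\le\exp(CS\Lambda^3/K).$$

By Lemma 3.2, $O(S\Lambda^3/K+\Lambda)$ bits give both parties the same $z_i\sim Q$ w.h.p. Also $\|z_i-v_i\|_\infty\le\omega_i/4$ w.h.p.

If $\omega_i>2\zeta$, the next cube contains the $\zeta/2$-neighborhood of $v_i$, and $v_i$ has the margin required at the next level. Otherwise we stop and return $z_i$. This happens within $\Lambda/5$ stages, so $v_i\in\mathcal F_3$. Since $\|z_i-v_i\|_\infty\le\zeta/2$, we get $z_i\in\mathcal F_2$.

The radii sum to $O(D)$. Hence all the cubes lie in $\mathcal B$, and $z_i\le V_p+O(D)$. Lemma B.1 gives the sample bound. ∎

## C REPRODUCING A SAMPLE OF PAIRS: PROOF OF LEMMA 3.4

By Lemma 3.1(b), a score $y_j$ can be estimated within $\tau$ w.h.p. using $\widetilde O(\tau^{-2})$ batches. Each party computes such an estimate only when it is first needed. We work on the event that all these estimates are correct.

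For each of the $J$ draws, the shared coins supply independent standard Gumbel variables $G_j$. The *winner* is the maximizer of $y_j+G_j$. It has the required distribution.

Start with all pairs active. For $\tau=1,1/2,\ldots$, estimate the active scores within $\tau$, and remove every pair whose estimated $y_j+G_j$ is more than $3\tau$ below the largest. Stop if one pair remains. The winner is never removed. A pair removed at resolution $\tau$ trails the winner by more than $\tau$, and a survivor trails it by at most $5\tau$.

Let $\Delta$ be the largest power of two not exceeding $1/K$. LEARN continues through resolution $\Delta$. If several pairs survive, it writes the draw's index and all survivors in the key. For each unrecorded draw, every loser trails by more than $\Delta$, so RECOVER finds the winner by resolution $\Delta/8$. Both parties return the union of LEARN's survivors.

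To bound the cost, view $e^{-y_j-G_j}$ as the first arrival of a Poisson process of rate $e^{y_j}$. Let $T$ be the first arrival of the merged process. The number of losers within $\tau$ of the winner is at most the number of arrivals in $(T,e^\tau T]$. That count is geometric with mean $e^\tau-1$. For each fixed $\tau\le5$, its sum over the $J$ independent draws is $O(J\tau+\Lambda)$ w.h.p.

Hence the key records $O(J\Delta+\Lambda)$ pairs. Resolution $1$ needs $SA$ estimates, and resolution $\tau<1$ needs $O(J\tau+\Lambda)$. The total is $\widetilde O(SA+JK+K^2)=\widetilde O(SA+SK)$ batches. ∎

## D REPRODUCING A POLICY: PROOF OF LEMMA 3.5

All pairs in this appendix belong to $\mathcal R$. A *block* at state $s$ consists of one batch for each of its pairs.

**The perturbed planner.** Given blocks $X=(X_s)_s$, draw independent standard Gumbel variables $G_j$ and put $\xi_j=-2+\operatorname{clip}_{[-\Lambda,\Lambda]}(G_j)/\Lambda$. Let $v$ solve

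$$v(s)=\max_{j:\,s_j=s}T_{x_j}^{\xi_j}(v),$$

and let $\pi$ be greedy. The operator is a monotone contraction. Evaluating it at the constant vectors $\pm2/\alpha$ shows that it preserves $\mathcal B$. So $v$ exists and is unique in $\mathcal B$.

**The subroutine.** Each party draws a pool $\mathcal D$ of $k=K+\lceil\Lambda\rceil$ blocks per state. Let $Q_{\mathcal D}$ be the law of the planner's policy when each state independently uses a uniform block from its pool. The parties apply Lemma 3.2 to $Q_{\mathcal D}$ and $Q_{\mathcal D'}$. Marginally, LEARN's policy has the law of the planner's policy on fresh blocks.

**A regularity event.** Define

$$t_j(v)=\Lambda\Big(2+\frac{v(s_j)-\mu_j(v)}{B_j(v)}\Big),$$

and define $t_x(v)$ from a batch in the same way. Thus $t_x(v)$ is the noise value at which the backup equals $v(s_j)$. Accuracy at $v$ implies

$$|t_x-t_j|\le8\max\{\Lambda,|t_j|\}/\Lambda^3. \tag{8}$$

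Call $(\pi,v)$ *regular* if $t_{s,\pi(s)}(v)\le\Lambda/2$ and $\sum_{j:s_j=s}e^{-t_j(v)}\le2\Lambda$ for every $s$. Let $\mathcal E$ be the event that the output is regular, all batches are accurate at $v$, and $G_j<t_{x_j}(v)$ for every pair not used by $\pi$.

We claim that $\mathcal E$ holds w.h.p. Let $v^{s,u}$ be the fixed point when the equation at $s$ is replaced by $v(s)=u$. It is independent of the batches and noise at $s$. It is $1$-Lipschitz in $u$, and $v=v^{s,v(s)}$. Take a sufficiently fine grid of $u\in[-2/\alpha,2/\alpha]$, of polynomial size. W.h.p. all $|G_j|\le\Lambda/4$, and the following hold at every grid vector $v^{s,u}$.

- The batches at $s$ satisfy (2) with half the tolerance, by Lemma 3.1(b).
- If $G_j\le t_j+1$ for all pairs at $s$, then $\sum_{j:s_j=s}e^{-t_j}\le\Lambda$. Indeed, the premise has probability $\exp(-\sum_je^{-t_j-1})$.

The functions $\mu$, $B$ and $t$ have polynomial Lipschitz constants. So the first property gives accuracy at $v$. The fixed-point equation gives $G_j\le t_{x_j}(v)$, with equality on $\pi$. By (8), $t_j(v)\le\Lambda/2$ on $\pi$, and $G_j\le t_j(v)+1/2$ for all $j$. The second property now gives regularity. Ties have probability zero, because a fixed policy's fixed point is independent of the noise at its unused pairs. This proves the claim.

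**The policy is good.** On $\mathcal E$, accuracy and $\xi_j\le-1$ give $v\le r_\pi+\gamma P_\pi v$, so $v\le V^\pi$. The pairs greedy for $V_p$ lie in $\mathcal R$, because the other penalties are at least $2/\alpha$. Take $w^-$ from Lemma 3.1(c) with $\lambda=4$. W.h.p. the batches are accurate at $w^-$, and (7) then makes it a subsolution of the planner's equation. Thus $V^\pi\ge v\ge w^-\ge V_p-72H$.

**The determinant formula.** Fix a regular $(\pi,v)$. For a block $X_s$, let $x$ be its batch for action $\pi(s)$. Let $g$ be the gradient $\nabla T_x^\xi(v)$ at $\xi=-2+t_x(v)/\Lambda$. If all batches of the block are accurate at $v$, define the row vector

$$L_s(X_s)=\psi_s(X_s)(\mathbf 1_s-g),\qquad\psi_s(X_s)=\frac\Lambda{B_x}\exp\Big(-t_x-\sum_{j:s_j=s}e^{-t_{x_j}}\Big).$$

Otherwise put $L_s(X_s)=0$. Given $X$, the law of the output restricted to $\mathcal E$ has density

$$f_X(\pi,v)=\det\big(L_s(X_s)\big)_s \tag{9}$$

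at regular points, and zero elsewhere.

To verify this, change variables from the noise on the pairs of $\pi$ to $v$. Regularity and (8) place these noise values in $(-\Lambda,\Lambda)$, so no clipping occurs, and contraction makes the correspondence one-to-one. The Jacobian rows are $\nabla t_x=(\Lambda/B_x)(\mathbf 1_s-g)$. Their determinant is positive by diagonal dominance. Each used pair contributes the Gumbel density $e^{-t}e^{-e^{-t}}$, and each unused pair contributes $\mathbb P(G<t)=e^{-e^{-t}}$. This gives (9).

Let $f_{\mathcal D}$ be the average of $f_X$ over the $k^S$ choices of blocks, and let $f=\mathbb Ef_{\mathcal D}$. By multilinearity, $f_{\mathcal D}$ is the determinant of the pool-averaged rows, and $f$ is the determinant of the expected rows.

**Lemma D.1.** *Let $\beta=e^{CS/k+\Lambda}$. For each regular $(\pi,v)$,*

$$\mathbb Ef_{\mathcal D}^2\le e^{CS/k}f^2,\qquad\mathbb P(f_{\mathcal D}<f/\beta)\le Se^{-ck}+e^{-\Lambda}.$$

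*Proof.* Replace the expected rows by pool averages, one state at a time. Let $\chi_s$ be the ratio of successive determinants, with $\chi_s=1$ once a zero row has appeared. Condition on the earlier pools, and suppose that the other rows are nonzero.

Every other row $s'$ is a positive multiple of $\mathbf 1_{s'}-g'$, where $g'\ge0$ has mass $\gamma$. By contraction, exactly one vector $\varphi$ with $\varphi(s)=1$ is annihilated by these rows, and $\varphi\in[0,1]^S$. By cofactor expansion, the determinant is a positive multiple of row $s$ applied to $\varphi$. So $\chi_s$ is an average of $k$ independent copies of $F/\mathbb EF$, where $F=L_s(X_s)\cdot\varphi$. On accurate blocks,

$$F=\psi_s(X_s)\big(\alpha+g\cdot(1-\varphi)\big).$$

On these blocks, $\psi_s$ is within a constant factor of its value at the population quantities. Indeed, by (8) and regularity, the terms $e^{-t_j}$ with $t_j\le\Lambda$ change in total by $O(1/\Lambda)$, and the remaining terms total $O(Ae^{-\Lambda})$. The factors $B_x$ and $e^{-t_x}$ also change only by constant factors.

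By Lemma 3.1(a), $F$ is therefore within constant factors of a fixed multiple of $W\mathbf 1\{X_s\text{ accurate}\}$, where

$$W=\frac{\alpha+\gamma\widehat P_x(1-\varphi)}{\alpha+\gamma P_{s,\pi(s)}(1-\varphi)}.$$

The variable $W$ averages $n$ independent variables in $[0,1/\alpha]$ with mean one. Hence $\mathbb EW^2\le1+1/(n\alpha)\le2$, and

$$\mathbb E\big[W\mathbf 1\{X_s\text{ accurate}\}\big]\ge1-4Ae^{-\Lambda}/\alpha\ge1/2.$$

It follows that $\mathbb EF^2\le C(\mathbb EF)^2$. Conditionally, $\chi_s$ has mean one and variance $O(1/k)$. Multiplying the conditional second moments proves the first bound.

The lower-tail inequality for nonnegative variables with bounded second moment gives $\mathbb P(\chi_s<1/2)\le e^{-ck}$. Moreover,

$$\chi^{-1}\mathbf 1\{\chi\ge1/2\}\le1-(\chi-1)+2(\chi-1)^2.$$

So $\mathbb E\prod_s\chi_s^{-1}\mathbf 1\{\chi_s\ge1/2\}\le e^{CS/k}$. Markov's inequality proves the second bound. ∎

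**Completing the proof.** Put $q_{\mathcal D}(\pi)=\int f_{\mathcal D}\,dv\le Q_{\mathcal D}(\pi)$ and $q(\pi)=\int f\,dv$. Let $\pi\sim Q_{\mathcal D}$, and let $\mathcal D'$ be independent of both. Three bounds hold w.h.p.

1. $Q_{\mathcal D}(\pi)\le2q_{\mathcal D}(\pi)$. The failure probability is at most $2\,\mathbb E\sum_\pi(Q_{\mathcal D}-q_{\mathcal D})(\pi)=2\mathbb P(\mathcal E^c)$.
2. $q_{\mathcal D}(\pi)\le\beta q(\pi)$. For each fixed policy, Lemma D.1 and Minkowski's inequality give $\mathbb Eq_{\mathcal D}^2\le e^{CS/k}q^2$. So the probability that bound 1 holds and bound 2 fails is at most $2e^{CS/k}/\beta=2e^{-\Lambda}$.
3. $q_{\mathcal D'}(\pi)\ge q(\pi)/(2\beta)$. Failure requires $f_{\mathcal D'}<f/\beta$ on more than half of the mass of $f(\pi,\cdot)$. By Lemma D.1 and Markov's inequality, this has probability at most $2(Se^{-ck}+e^{-\Lambda})$.

Together they give $Q_{\mathcal D}(\pi)\le4\beta^2Q_{\mathcal D'}(\pi)$. By Lemma 3.2, a key of $O(S/k+\Lambda)$ bits makes the parties agree w.h.p. ∎
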